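# Which Disparities Can Be Explained? Completeness for Smooth Explanation Formulas and Uniqueness for Linear Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Courts, regulators and designers of automated systems must decide how much of a gap between two groups is direct, indirect or spurious. The causal explanation formula of Zhang and Bareinboim gives one answer. But when its terms are not identifiable, other measures might still succeed, and when they are, other measures might be equally valid. We therefore study *all* triples of measures that add up to the disparity and vanish when their mechanism is absent.

Consider any acyclic diagram with hidden confounders, a binary protected attribute, and positive models on finite domains. We prove that a continuously differentiable triple can be computed from observational data if and only if the total and natural direct effects are identifiable. The same holds if all joint experiments on a given set of variables are available. Both qualifications matter: a disparity can be explained without being identified, either by a non-smooth formula or by randomizing one variable at a time.

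We then consider formulas that are linear in the outcome and respect individual-level null hypotheses. Under arbitrary confounding, with data from counterfactual randomization, these are exactly the affine combinations of the two formulas of Zhang and Bareinboim. In the standard model with a nonatomic mediator, the only further freedom lies in the order of the three mechanisms and the allocation of one interaction term.

## Introduction

An observed disparity does not reveal how it arose. The decision may use the protected attribute $X$, it may use something that $X$ affects, or $X$ and the outcome $Y$ may have common causes. Zhang and Bareinboim (2018) defined a counterfactual measure for each possibility. They showed that the three measures decompose the disparity, and that each vanishes when the corresponding paths are missing. Plečko and Bareinboim (2024) made these requirements, decomposability and admissibility, the basis of causal fairness analysis.

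The requirements do not prescribe any particular counterfactual, whereas identification theory always starts from one. The hedge criterion decides whether an interventional distribution is identifiable (Shpitser and Pearl 2006; Huang and Valtorta 2006; Bareinboim and Pearl 2012). The recanting criteria do the same for path-specific effects (Avin, Shpitser, and Pearl 2005; Shpitser 2013). When such a criterion fails, one may simply change the target, as was done with randomized interventional effects (VanderWeele, Vansteelandt, and Robins 2014).

Miles (2023) showed that these substitutes can be nonzero when no individual has an indirect effect. Díaz (2024) proposed other measures designed to respect path-specific nulls. Ghassami (2026) showed that no single functional recovers the usual direct effect when a covariate may be either a confounder or a mediator. These results concern specified estimands. We ask whether *any* admissible explanation exists, and how many there are. Our contributions are the following.

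- We strengthen the completeness theorem for the effect of a single binary treatment. Suppose a smooth function of the data is zero when there is no causal path, and equals the association when there is no confounding. Then the total effect is identifiable in the full model (Thm. 1).
- We determine, for every diagram, whether a smooth direct–indirect–spurious explanation exists (Thm. 2). The test takes polynomial time. Under individual-level nulls it needs no smoothness, provided that mediators have at least four values.
- We classify the outcome-linear explanations that respect individual-level nulls, in the extended model (Thm. 3) and in the standard model with a nonatomic mediator (Thm. 4).
- We exhibit two kinds of explanation without identification (Props. 1 and 2). They show that Thms. 1 and 2 fail without their hypotheses.

## Preliminaries

We use structural causal models (Pearl 2000). A diagram $G$ on the variables $V$ has acyclic directed edges, and bidirected edges that stand for independent hidden confounders. The attribute $X$ takes the values $x_0,x_1$, and $y$ is a fixed value of $Y$.

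**Definition 1 (Model).** Fix a finite domain with at least two values for each variable. A *model for* $G$ is a structural causal model on these domains whose diagram is a subgraph of $G$. We require every value of every variable to have positive probability given its parents and its hidden confounders.

Thms. 3 and 4 use other classes of models, specified there. A *causal path* is a directed path from $X$ to $Y$, and it is *indirect* unless it is the edge $X\to Y$. A *back-door path* is a collider-free path between $X$ and $Y$ with an arrowhead at $X$. A set of variables is *connected* if the bidirected edges within it connect it. The *districts* of a set are its maximal connected subsets.

We write $Y_{x,W_{x'}}$ for the outcome when the equation of $Y$ receives $X=x$ and all its other inputs take their values under $do(x')$. The total variation, the total effect and the natural direct effect (Robins and Greenland 1992; Pearl 2001) are

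$$TV=P(y|x_1)-P(y|x_0),\quad TE=P(y_{x_1})-P(y_{x_0}),\quad NDE=P(y_{x_1,W_{x_0}})-P(y_{x_0}).$$

**Definition 2 (Data).** Fix a set $C\subseteq V$ of manipulable variables. The *data* of a model are its distributions under all interventions on all subsets of $C$. The choice $C=\emptyset$ gives observational data. A quantity is *identifiable* if it is a function of the data. A function of the data is *smooth* if it extends to a continuously differentiable function on an open set containing all attainable data.

Smoothness is the usual condition under which plug-in estimates have normal limits and delta-method standard errors.

## Admissible Explanations of a Disparity

**Definition 3 (Explanation Formula).** An *explanation formula* is a triple $(DE,IE,SE)$ of functions of the data such that, in every model, $DE+IE+SE=TV$ and the following properties hold.

**Property 1.** *$DE=0$ if the model has no edge $X\to Y$.*

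**Property 2.** *$IE=0$ if the model has no indirect causal path.*

**Property 3.** *$SE=0$ if the model has no back-door path.*

Zhang and Bareinboim proved these properties for their measures. We also use individual-level versions, the second of which is the sharp null criterion of Miles (2023).

**Property 1\*.** *$DE=0$ if, almost surely, $Y_{x,W_{x'}}$ does not depend on $x$.*

**Property 2\*.** *$IE=0$ if, almost surely, $Y_{x,W_{x'}}$ does not depend on $x'$.*

**Property 3\*.** *$SE=0$ if the vector of the four outcomes $Y_{x,W_{x'}}$ is independent of $X$.*

Each starred property implies its unstarred counterpart.

An example shows how every formula can fail at once; we ignore positivity for the moment. Let $X$ and a hidden $U$ be independent fair bits, and let $W$ be an applicant's location. One firm has $W=U$ and $Y=X\oplus W\oplus U$. Another has $W=X\oplus U$ and $Y=W\oplus U$. The firms agree in every experiment, and both have $TV=1$. The first has no indirect or back-door path, and the second has no direct edge. All three measures would have to vanish on the same data.

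Such an argument asks for more than non-identifiability. The two models must lack different mechanisms altogether, and it is not enough that they disagree on a number. Prop. 1 gives a diagram where the total effect is not identifiable and no such pair exists.

## Explaining Discrimination

### Existence of an Explanation

Let $D$ consist of $Y$ and all variables other than $X$ that have a directed path to $Y$ avoiding $X$. A *mediator* is a descendant of $X$ in $D\setminus\{Y\}$. The two classical obstacles to identification take the following form.

**Definition 4 (Hedge, Recanting District).** A *hedge* for a district $S$ of $D$ is a connected set $F\supsetneq S$ such that every variable of $F\setminus S$ lies outside $C$ and has a child in $F$. The district of $D$ containing $Y$ is *recanting* if $X\to Y$ is in $G$ and the district contains another child of $X$.

We first separate causal from spurious variation.

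**Theorem 1.** *For every $G$, $C$ and choice of domains, the following are equivalent.*

1. *No district of $D$ has a hedge.*
2. *$TE$ is identifiable.*
3. *Some smooth function of the data is $0$ in all models without a causal path and equals $TV$ in all models without a back-door path.*
4. *For some $\kappa>0$, some smooth function $\varphi$ of the data is $0$ in all models without a causal path and satisfies $|\varphi|\ge\kappa|TV|$ in all models where $X$ has no incoming edge.*

The equivalence of 1 and 2 is classical. The new content is that the much weaker demands 3 and 4 cannot be met in any further diagram. In the presence of a hedge, every smooth measure that respects the causal null reports an arbitrarily small fraction of the true effect in some unconfounded model.

**Theorem 2 (Completeness).** *For every $G$, $C$ and choice of domains, the following are equivalent.*

1. *There is no hedge and no recanting district.*
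2. *$TE$ and $NDE$ are identifiable.*
3. *A smooth explanation formula exists.*

*In that case*

$$DE=NDE,\qquad IE=TE-NDE,\qquad SE=TV-TE \tag{1}$$

*is a smooth explanation formula with Properties 1\*–3\*. Moreover:*

*(a) If every mediator has at least four values, the conditions are equivalent to the existence of any explanation formula, smooth or not, with Properties 1\*–3\*.*

*(b) If $Y$ and every mediator are children of $X$ in $G$, the word "smooth" can be deleted from 3.*

Eq. 1 is the familiar population-level version of the explanation formula (Pearl 2001; Plečko and Bareinboim 2024). Thm. 2 says that it succeeds whenever any smooth formula does.

### Uniqueness of the Explanation

Now let $Y$ be binary with $y=1$, and consider covariates $Z$ and a mediator $W$, both possibly vectors. Put

$$q_{abc}=P(y_{x_c,W_{x_b}}\mid x_a),\qquad\text{so that}\qquad TV=q_{111}-q_{000}.$$

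Switch $a,b,c$ from $0$ to $1$ in some order, and credit the three increments to $SE$, $IE$ and $DE$ respectively. This gives six *ordering formulas*. The *forward* order $a,b,c$ is Eq. 9 of Zhang and Bareinboim (2018), and the *backward* order $c,b,a$ is their Eq. 10.

In the *extended model* we allow arbitrary confounding, so the joint law of $X$, $(W_x)_x$ and $(Y_{x,w})_{x,w}$ is unrestricted. The data are those used in their Thm. 4, obtainable by counterfactual randomization: $P(x,w)$, $P(y_x|x')$ and $P(y_{x,w}|x',w')$.

**Theorem 3 (Uniqueness, Extended Model).** *Let $W$ be finite with at least two values, and fix a positive $P(x,w)$. Let $DE,IE,SE$ be linear combinations of the probabilities $P(y_x|x')$ and $P(y_{x,w}|x',w')$, with coefficients that may depend on $P(x,w)$. They sum to $TV$ and have Properties 1\*–3\* in all extended models with this $P(x,w)$ if and only if, for some real $\lambda$,*

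$$(DE,IE,SE)=\lambda\cdot\text{forward}+(1-\lambda)\cdot\text{backward}.$$

In the *standard model*, the pair $(X,Z)$, the noise of $W$ and the noise of $Y$ are mutually independent, and the data are observational. A *weighting measure* has the form $E[\omega(X,Z,W)Y]$, with an integrable weight that may depend arbitrarily on the law of $(X,Z,W)$. This class includes the population versions of inverse-probability weighting and of least-squares decompositions.

Let $K_b(z,\cdot)$ be the law of $W$ given $X=x_b$ and $Z=z$. The interaction in stratum $z$ is

$$\Delta(z)=\int\big(P(y|x_1,z,w)-P(y|x_0,z,w)\big)\,(K_1-K_0)(z,dw).$$

**Theorem 4 (Uniqueness, Standard Model).** *Fix a law of $(X,Z,W)$ on standard Borel spaces. Assume that, almost surely, $0<P(x_1|Z,W)<1$ and the law of $W$ given $Z$ has no atoms. Three weighting measures sum to $TV$ and have Properties 1\*–3\* in all standard models with this law if and only if $(DE,IE,SE)$ is an affine combination of the six ordering formulas plus*

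$$(-\Theta,\ \Theta,\ 0),\qquad \Theta=E[t(Z)\Delta(Z)],$$

*for some measurable $t$ with $E\big[|t(Z)|\,\|K_1(Z,\cdot)-K_0(Z,\cdot)\|_1\big]<\infty$.*

In particular, without covariates the only admissible weighting measures of direct discrimination are the affine combinations of the two natural direct effects.

Some richness of $W$ is needed. Suppose that $Z$ is absent, $W$ is finite, and no nonempty proper set of its values is equally likely in both groups. The hypothesis of Property 2\* then forces $Y$ to ignore $W$, so every average of controlled direct effects is admissible.

## Applications

### Task 1. Auditing under Hidden Confounding

Suppose $G$ contains $X\to Y$, $X\to W\to Y$ and $W\leftrightarrow Y$. The district of $Y$ is then recanting. The proof of Thm. 2 shows that no explanation formula of any kind exists, even if every variable can be randomized. Thus the step beyond ordinary experiments that Zhang and Bareinboim take in the extended model cannot be avoided by choosing other measures.

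### Task 2. Explaining without Identifying

**Proposition 1.** *Let $G$ have the edges*

$$A\to X,\quad B\to X,\quad X\to W\to Y,\quad Z\to Y,\quad Y\leftrightarrow A\leftrightarrow W\leftrightarrow B\leftrightarrow Z\leftrightarrow X.$$

*From observational data, $TE$ is not identifiable, but a continuous explanation formula exists.*

By Thms. 1 and 2, every explanation formula for this diagram is non-smooth.

### Task 3. Randomizing One Feature at a Time

Audits often vary one feature of an application per experiment. Such a collection of experiments is not of the form in Def. 2, and it behaves differently.

**Proposition 2.** *For $n\ge2$, let $G$ have the edges $A\to X$ and $X\leftrightarrow Y\leftrightarrow A$, together with $X\to W_i\to Y$ and $A\leftrightarrow W_i$ for $1\le i\le n$. A smooth explanation formula can be computed from the observational distribution and the $n$ single-variable experiments on the $W_i$. Yet $TE$ is not identifiable even from all experiments on all proper subsets of $\{W_1,\dots,W_n\}$.*

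## Conclusion

We treated the requirements on an explanation as a problem in their own right, without fixing the measures in advance. For smooth formulas and the data of Def. 2, explanation is possible exactly when the total and natural direct effects are identifiable. For linear formulas with individual-level nulls in the extended model, the two known formulas generate all solutions.

Two problems remain open here. We have not characterized the diagrams that admit non-smooth formulas under Properties 1–3 alone. Nor have we characterized smooth explanation from arbitrary collections of experiments. Props. 1 and 2 show that neither answer coincides with identifiability.

## Appendix I. Proofs

Our constructions combine the parity models of Shpitser and Pearl (2006) with perturbations of the kind used by Evans (2018).

Split each domain into two nonempty classes, labelled $+1$ and $-1$, with $x_1$ and $y$ the only $+1$ values of $X$ and $Y$. Mechanisms will read only the classes of their parents and pick a value uniformly within a class. The data are then a fixed linear image of the data on classes, so we may treat each variable as a sign. A *monomial* is a product of variables. Its *support* is the set of variables occurring an odd number of times.

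**Lemma 1.** *For each $v\in V$ let $b_v=1+\rho_v\chi_v$, where $|\rho_v|\le 1/2$ and $\chi_v$ is $v$ times a product of parents of $v$. Let $F_1,\dots,F_k$ be pairwise intersecting connected sets and $\psi_1,\dots,\psi_k$ monomials. Suppose each variable in the symmetric difference of $F_l$ and the support of $\psi_l$ is assigned a child in $F_l$, called its reader for $l$. For all sufficiently small $t_1,\dots,t_k$, there is a model whose law under an intervention on any set $T$ is*

$$2^{-|V\setminus T|}\Big(\prod_{v\notin T}b_v+\sum_{l:\,F_l\cap T=\emptyset}t_l\psi_l\prod_{v\notin F_l\cup T}b_v\Big). \tag{2}$$

*Its only directed edges lead from variables to their readers or are used by some $\chi_v$ with $\rho_v\neq0$. Each of its bidirected edges lies within some $F_l$.*

We call $(F_l,\psi_l,t_l)$ a *term*.

*Proof.* For each $l$ and each bidirected edge $e$ within $F_l$, let the confounder on $e$ carry an independent fair sign $s_{e,l}$. Let $g_{v,l}$ be the product of the variables whose reader for $l$ is $v$. Then $\prod_{v\in F_l}v\,g_{v,l}=\psi_l$. Choose small numbers $t_{v,l}$ with $\prod_{v\in F_l}t_{v,l}=t_l$, and give $v$ the conditional law

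$$\frac12\Big(b_v+\sum_{l:\,v\in F_l}t_{v,l}\,v\,g_{v,l}\prod_{e\ni v}s_{e,l}\Big). \tag{3}$$

This is positive and sums to one over $v=\pm1$.

Multiply over $v\notin T$ and expand, so that each variable selects either $b_v$ or an index $l$. By connectedness, a product survives averaging over the signs only if the set of variables selecting $l$ is empty or all of $F_l$, for every $l$. Since the $F_l$ intersect pairwise, at most one index is selected. This gives Eq. 2. □

**An unconfounded family.** Suppose $G$ has a causal path, and fix a district $S$ of $D$. For $X$ and each variable in $D\setminus\{Y\}$, choose a child $\tau(\cdot)$ in $D$. For $v\in D$ and $K\subseteq D$, put

$$\chi_v=v\prod_{u:\,\tau(u)=v}u,\qquad \chi_K=\prod_{v\in K}\chi_v.$$

The support of $\chi_K$ contains $Y$ exactly when $Y\in K$. It contains another variable $u\in D\cup\{X\}$ exactly when one, but not both, of $u$ and $\tau(u)$ lies in $K$. Hence $\chi_K=XY$ if and only if $K=D$.

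Take $\rho_v\in[0,1/2]$ on $D\setminus S$ and $\rho_v=0$ elsewhere. Apply Lemma 1 to the single term $(S,\chi_S,\varepsilon)$, with readers given by $\tau$. In the resulting model $M(\rho,\varepsilon)$, the attribute $X$ is a fair sign with no incoming edge, and

$$TV=TE=E[XY]=\varepsilon\prod_{v\in D\setminus S}\rho_v. \tag{4}$$

*Proof of Theorem 1.* **Sufficiency.** Let $Q[F]$ be the law of $F$ when all other variables are set by intervention. We use two facts from Tian and Pearl (2002). If $F'$ is a district of $F$, then $Q[F']$ is a product of conditional probabilities computed from $Q[F]$. If $F'\subseteq F$ contains all its ancestors in the subgraph on $F$, then $Q[F']$ is a margin of $Q[F]$.

For a district $S$ of $D$, start from $F=V\setminus(C\setminus S)$, whose $Q[F]$ is part of the data. Alternately replace $F$ by its district containing $S$ and by the ancestors of $S$ in the subgraph on $F$. Every hedge for $S$ stays inside $F$, and the process stops at $S$ or at a hedge. This tests condition 1 in polynomial time.

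Under condition 1, every $Q[S]$ is therefore a rational function of the data with positive denominators. So is

$$P(y_x)=\sum_{D\setminus\{Y\}}\ \prod_S Q[S]. \tag{5}$$

This gives 2, and $TE$ is a function as required in 3. Clearly 3 implies 4. It remains to show that a hedge contradicts both 2 and 4.

**Step 1: a path inside the hedge.** Let $F$ be a hedge for $S$, and choose a child $\sigma(v)\in F$ for each $v\in F\setminus S$. Since $S$ is a district of $D$, some variable of $F$ lies outside $D$. Follow $\sigma$ from that variable until $S$ is reached. The last variable outside $D$ on this route has a child in $D$, so it is $X$. We obtain a path

$$X=w_0\to w_1\to\dots\to w_m\in S,\qquad w_1,\dots,w_{m-1}\in(F\cap D)\setminus S,$$

with $w_{j+1}=\sigma(w_j)$. Choose $\tau$ so that $\tau(w_j)=w_{j+1}$ for $j<m$.

Write $r_j=\rho_{w_j}$, so that $r_m=0$. Let $r=(r_1,\dots,r_{m-1})$ vary, and fix every other $\rho_v$ on $D\setminus S$ at $1/2$. Let $p(r,\varepsilon)$ be the data of $M(\rho,\varepsilon)$. By Eq. 4, its total variation is $c\,\varepsilon\,r_1\cdots r_{m-1}$ for a constant $c>0$.

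For $J\subseteq(F\cap D)\setminus S$, put $\psi_J=\chi_{S\cup J}$ and $\rho^J=\prod_{v\in J}\rho_v$. Let $u_J$ be the array whose entry for an intervention on $T\subseteq C$ is

$$2^{-|V\setminus T|}\,\mathbf 1\{F\cap T=\emptyset\}\ \psi_J\prod_{v\notin F\cup T}b_v.$$

It does not depend on $r$. A set $T\subseteq C$ meets $F$ exactly when it meets $S$. Expanding $\prod_{v\in F\setminus S}b_v$ in Eq. 2 therefore gives

$$p(r,\varepsilon)=p(r,0)+\varepsilon\sum_J\rho^J u_J. \tag{6}$$

**Step 2: imitating one summand.** Each pair $(F,\psi_J)$ admits readers, as follows.

- A variable $u$ in the support but outside $F$ has $\tau(u)\in S\cup J$, and is read by $\tau(u)$.
- A variable $u\in S$ outside the support also has $\tau(u)\in S\cup J$, and is read by $\tau(u)$.
- A variable $u\in F\setminus S$ outside the support is read by $\sigma(u)$.

Apply Lemma 1 to $(S,\chi_S,\varepsilon)$ together with all the terms $(F,\psi_J,-\varepsilon\rho^J)$. By Eq. 6, the resulting model has data $p(r,0)$. Intervening on $X\in F$ removes the latter terms, so its total effect is $c\,\varepsilon\,r_1\cdots r_{m-1}$. The model $M(\rho,0)$ has the same data and total effect zero. Thus 2 fails.

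Now let $i(J)$ be the largest $i\in\{0,\dots,m-1\}$ with $w_i\notin J$. The variable $w_{i(J)}$ lies in $F$ and in the support of $\psi_J$, so it has no reader.

Suppose $r_{i(J)+1}=0$, and apply Lemma 1 to the single term $(F,\psi_J,t)$. In the resulting model $w_{i(J)}$ has no outgoing edge, and each earlier $w_j$ can point only to $w_{j+1}$. So the model has no causal path, and its data are $p(r,0)+tu_J$.

Assume that $\varphi$ satisfies 4, and define the continuous functions $\gamma_J(r)=\nabla\varphi(p(r,0))\cdot u_J$. Differentiating in $t$ gives

$$\gamma_J(r)=0\quad\text{whenever}\quad r_{i(J)+1}=0. \tag{7}$$

**Step 3: removing the edges in turn.** Put $L_j=\{w_j,\dots,w_{m-1}\}$, with $L_m=\emptyset$. We claim that for $j=m,\dots,1$,

$$\Big|\sum_{J\supseteq L_j}\rho^{J\setminus L_j}\gamma_J(r)\Big|\ \ge\ \kappa c\,r_1\cdots r_{j-1} \tag{8}$$

whenever $r_1,\dots,r_{j-1}>0$ and $r_j=\dots=r_m=0$.

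For $j=m$, note that $\varphi(p(r,0))=0$, because $M(\rho,0)$ has no causal path. Divide $|\varphi(p(r,\varepsilon))|\ge\kappa|TV|$ by $|\varepsilon|$, let $\varepsilon\to0$, and use Eq. 6.

Suppose Eq. 8 holds for some $j\ge2$. A summand with $w_{j-1}\notin J$ has $i(J)=j-1$, so it vanishes by Eq. 7. Every other summand contains the factor $r_{j-1}$. Divide by that factor and let it tend to zero. Continuity of the $\gamma_J$ gives Eq. 8 for $j-1$.

For $j=1$, every summand has $i(J)=0$ and vanishes by Eq. 7. Hence $0\ge\kappa c$, a contradiction. □

*Proof of Theorem 2.* Assume 1. If $X\to Y$ is not in $G$, then $NDE=0$. Otherwise $Y$ is the only child of $X$ in its district. Then $P(y_{x_1,W_{x_0}})$ is given by Eq. 5, with $X=x_1$ in that district's factor and $X=x_0$ in the others (Shpitser 2013). So Eq. 1 is a smooth function of the data. Properties 1\*–3\* are immediate from its definition. This proves 2 and 3.

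A hedge contradicts 2 by Thm. 1. It also contradicts 3, because $\varphi=DE+IE$ would satisfy condition 3 of Thm. 1.

Suppose the district $S$ of $Y$ is recanting, and let $w\in S$ be another child of $X$. Build $M(\rho,\varepsilon)$ with $TV\ne0$ twice, once with $\tau(X)=Y$ and once with $\tau(X)=w$. The monomial $\chi_S$ and all the $b_v$ are unchanged, so the two models agree in every experiment. The first has no indirect or back-door path, and the second has no edge $X\to Y$. Their natural direct effects differ, and any explanation formula would vanish entirely on their data. So 2 fails and no formula exists, smooth or not.

For (a) and (b), it remains to exclude non-smooth formulas when there is a hedge. With the notation above, fix positive $r_1,\dots,r_{m-1}$ and a small $\varepsilon\ne0$. Apply Lemma 1 to all the terms $(F,\psi_J,\varepsilon\rho^J)$ at once. By Eq. 6, the resulting model $M'$ has the same data as $M(\rho,\varepsilon)$. On these data $SE=0$ and $TV\neq0$, so it suffices to force $DE=IE=0$.

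In case (b), $S$ contains a child of $X$, and we may choose $\sigma$ so that $m=1$. Then $X$ has no outgoing edge in $M'$, and Properties 1 and 2 apply.

In case (a), split the domain of each $w_j$, $0<j<m$, into four classes, coded by its original sign and a second sign $w_j^*$. In $M(\rho,\varepsilon)$, let the second signs be independent and fair. Modify $M'$ as follows. In the term for $J$, replace $w_j$ by $w_j^*$ for all $i(J)<j<m$, both in its own summand of Eq. 3 and in that of its reader $w_{j+1}$. For the pair $(w_j,w_j^*)$, the factor $1/2$ in Eq. 3 becomes $1/4$.

Each replaced sign occurs exactly twice in the term, so the product is still $\psi_J$. The two models therefore still have the same data.

Summing the law of the pair over $w_j$ shows that the conditional law of $w_j^*$ involves none of the unstarred signs $w_0,\dots,w_{m-1}$. Neither does the conditional law of any variable outside $\{w_0,\dots,w_{m-1}\}$. Generate $w_j^*$ first, and then $w_j$ given $w_j^*$. Changing $X$ now changes only the unstarred signs on the path. Thus the four outcomes $Y_{x,W_{x'}}$ coincide, and Properties 1\* and 2\* apply. □

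*Proof of Theorem 3.* Ordering formulas have Properties 1\*–3\*. The forward and backward formulas use only those $q_{abc}$ with $b=c$ or $a=b$. These are linear in the data, since

$$q_{abb}=P(y_{x_b}|x_a),\qquad q_{aac}=\sum_wP(y_{x_c,w}|x_a,w)P(w|x_a).$$

For the converse, call the individuals with $X=x_a$ and $W_{x_a}=w'$ the *cell* $(a,w')$. Write $w''=W_{x_{1-a}}$. Each of the three measures is the expectation of a quantity that, on this cell, has the form

$$\sum_{x,w}A(x,w\mid a,w')\,Y_{x,w}+B(a)\,Y_{x_{1-a},w''}.$$

Let $w''=w'$ for everybody. Set all outcomes to zero, except for one $Y_{x,w}$ with $w\ne w'$ in one cell. The four nested outcomes then vanish, so all three measures vanish. Hence $A(x,w\mid a,w')=0$ for $w\ne w'$.

Writing $Y^{bc}=Y_{x_c,W_{x_b}}$, the quantity is therefore $\sum_{b,c}L(b,c\mid a,w')Y^{bc}$, where

$$L(1-a,a\mid a,w')=0,\qquad L(1-a,1-a\mid a,w')\text{ does not depend on }w'. \tag{9}$$

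Now let $w''\neq w'$ for everybody. The four $Y^{bc}$ can then be chosen freely on any fraction of any cell. Denote the coefficients of the three measures by $L_D$, $L_I$ and $L_S$.

- Property 1\* gives $L_D(b,0\mid\cdot)+L_D(b,1\mid\cdot)=0$ in every cell.
- Property 2\* gives $L_I(0,c\mid\cdot)+L_I(1,c\mid\cdot)=0$ in every cell. By Eq. 9, $L_I$ does not depend on $w'$.
- Set one $Y^{bc}$ equal to $1$ on the same small fraction of each group, inside cells $(0,w)$ and $(1,w')$, and set everything else to zero. Property 3\* gives $P(x_0)L_S(b,c\mid0,w)+P(x_1)L_S(b,c\mid1,w')=0$ for all $w,w'$. So $L_S$ does not depend on $w'$.

The measures sum to $TV$, so $L_D$ does not depend on $w'$ either. Together with Eq. 9, these relations give constants $d_a,i_a,s_a$ with

$$\begin{aligned}
DE&=d_0(q_{001}-q_{000})+d_1(q_{111}-q_{110}),\\
IE&=i_0(q_{011}-q_{001})+i_1(q_{110}-q_{100}),\\
SE&=s_0(q_{111}-q_{011})+s_1(q_{100}-q_{000}).
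\end{aligned}$$

The $q_{abc}$ vary freely. Comparing the sum with $q_{111}-q_{000}$ gives $d_0=i_0=s_0$, $d_1=i_1=s_1$ and $d_0+d_1=1$. Take $\lambda=d_1$. □

The next lemma is the conditional form of Lyapunov's convexity theorem (see Dynkin and Evstigneev 1976). We include the extreme-point proof, following Lindenstrauss (1966).

**Lemma 2.** *Suppose the law of $W$ given $Z$ is almost surely nonatomic. Let $g_1,\dots,g_k$ be integrable functions of $(Z,W)$, and let $0\le f\le1$ be measurable. There is a measurable set $A$ with $E[\mathbf 1_Ag_i\mid Z]=E[fg_i\mid Z]$ for all $i$.*

*Proof.* The functions with values in $[0,1]$ and these conditional moments form a nonempty, convex, weak\*-compact subset of $L^\infty$. Let $f'$ be an extreme point. Suppose $\eta\le f'\le1-\eta$ on a set $B$ of positive probability, for some $\eta>0$.

Using conditional quantiles, split each $z$-section of $B$ measurably into parts $B_0,\dots,B_k$ of equal conditional probability. Choose measurably a unit vector $h(z)\in\mathbb R^{k+1}$ solving the $k$ equations $\sum_jh_j(z)E[\mathbf 1_{B_j}g_i\mid z]=0$. Both functions $f'\pm\eta\sum_jh_j\mathbf 1_{B_j}$ lie in the set, a contradiction. So $f'$ is an indicator. □

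*Proof of Theorem 4.* Positivity makes the stated formulas weighting measures. They have the required properties, because $\Delta=0$ almost surely under the hypothesis of either Property 1\* or Property 2\*.

For the converse, put $m_c(z,w)=P(y|x_c,z,w)$. Every weighting measure equals $E[g_0m_0]+E[g_1m_1]$ for integrable functions $g_c$ of $(Z,W)$. Let $k_b$ be the density of $K_b$ with respect to the law of $W$ given $Z$, and put $\delta=k_1-k_0$.

We test each $g_c$ on models in which $Y=\mathbf 1_A(Z,W)$ when $X=x_c$, and $Y=0$ otherwise. Any measurable coupling of $K_0(z,\cdot)$ and $K_1(z,\cdot)$ can serve as the law of $(W_{x_0},W_{x_1})$ given $z$.

**The indirect measure.** Let $|f|\le1/2$ and $E[f\delta\mid Z]=0$. Apply Lemma 2 to $1/2+f$ and the functions $k_0,k_1,g_c$. Each section of the resulting set $A$ is equally likely under $K_0$ and $K_1$. Couple $W_{x_0}$ and $W_{x_1}$ so that both or neither fall in it. Property 2\* gives $E[(1/2+f)g_c]=0$. Subtracting the case $f=0$ and rescaling, $E[fg_c]=0$ for every bounded $f$ with $E[f\delta\mid Z]=0$.

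For an arbitrary bounded $f$, apply this to the bounded function

$$f-\operatorname{sign}(\delta)\,\frac{E[f\delta\mid Z]}{E[|\delta|\mid Z]},$$

with $0/0=0$. It follows that $g_c=a_c(Z)\delta$, where $a_c=E[\operatorname{sign}(\delta)g_c\mid Z]/E[|\delta|\mid Z]$. Hence

$$IE=E[a_0(Z)\,\delta\,m_0]+E[a_1(Z)\,\delta\,m_1]. \tag{10}$$

**The spurious measure.** For $b=0,1$, define

$$\ell_b(f)=\iint f(z,w)\,K_b(z,dw)\,\big(P(dz|x_1)-P(dz|x_0)\big).$$

Let $|f|\le1/8$ and $\ell_0(f)=\ell_1(f)=0$. Obtain $A$ from $1/2+f$ as before, now using the function $g_c$ of $SE$. Its sections have probability in $[3/8,5/8]$ under both $K_0$ and $K_1$. We can therefore couple $W_{x_0}$ and $W_{x_1}$ so that, given $z$, both fall in the section with probability exactly $1/4$.

The two nested outcomes under $x_c$ then have the same means in both groups, and the same probability of both being $1$. The other two are zero. So Property 3\* applies, and subtracting the case $f=0$ gives $E[fg_c]=0$.

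A linear functional that vanishes on the common kernel of $\ell_0$ and $\ell_1$ is a linear combination of them. Hence there are constants $\beta_{bc}$ with

$$SE=\sum_{b,c}\beta_{bc}(q_{1bc}-q_{0bc}).$$

**The remainder.** If $Y$ depends only on $Z$ and its own noise, then $DE=IE=0$, so $SE=TV$. This forces $\sum\beta_{bc}=1$ unless $Z$ is independent of $X$. In that case $SE=0$, and we may choose the $\beta_{bc}$ to sum to one.

Each contrast $q_{1bc}-q_{0bc}$ is the spurious measure of some ordering formula. So some affine combination of ordering formulas has the same $SE$ as ours. Its indirect measure also has the form of Eq. 10.

Subtracting this combination leaves a triple $(-\Theta,\Theta,0)$ with $\Theta=\sum_cE[a'_c(Z)\,\delta\,m_c]$. By Property 1\*, $\Theta=0$ whenever $m_0=m_1$. Thus $(a_0'+a_1')\delta=0$, and $\Theta=E[a_1'(Z)\Delta(Z)]$ with $a_1'\delta$ integrable. □

*Proof of Proposition 1.* The set of all six variables is a hedge for the district $\{Y\}$ of $D=\{W,Z,Y\}$. So $TE$ is not identifiable.

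Let $\mathcal A$ be the closure, among positive distributions, of the laws of models without a causal path. Define $\mathcal B$ likewise for models without a back-door path. We show that $TV=0$ on $\mathcal A\cap\mathcal B$.

Put $k(w|x)=\sum_{a,b}P(a,b)P(w|x,a,b)$, which equals $P(w_x)$ by back-door adjustment. If $X\to W$ is missing, then $k$ does not depend on $x$. If $W\to Y$ is missing, then d-separation gives

$$Y\perp X\mid A,Z. \tag{11}$$

Both conditions are closed, so every law in $\mathcal A$ satisfies one of them.

Now take a model without a back-door path. Since $P(y_x)=\sum_wk(w|x)P(y_w)$ and $TV=TE$,

$$|TV|\le\sum_w|k(w|x_1)-k(w|x_0)|. \tag{12}$$

If the model lacks an edge of $X\to W\to Y$, then $TV=0$. Otherwise, let $R$ contain $A$ when $A\to X$ is absent, and contain $Z$ when $Z\to Y$ is present. Put $L=\{A,Z\}\setminus R$, and marginalize $B$ if it has no child.

The only edge between $\{W,Y\}\cup R$ and the remaining variables is $X\to W$. Every other candidate is absent by the definition of $R$ or would create a back-door path. Therefore

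$$Y\perp L\mid X,R\qquad\text{and}\qquad X\perp R. \tag{13}$$

By closure, every law in $\mathcal B$ satisfies Eq. 12, and satisfies either $TV=0$ or Eq. 13 for some partition of $\{A,Z\}$.

Consider a law in $\mathcal A\cap\mathcal B$. If $k$ does not depend on $x$, Eq. 12 gives $TV=0$. Otherwise Eq. 11 holds, and we may assume Eq. 13. The intersection property of positive distributions gives $Y\perp(X,L)\mid R$. Together with $X\perp R$, this gives $X\perp Y$, so again $TV=0$.

Let $d$ denote Euclidean distance, and define

$$DE=0,\qquad IE=TV\cdot\frac{d(P,\mathcal A)}{d(P,\mathcal A)+d(P,\mathcal B)},\qquad SE=TV-IE,$$

with $IE=0$ on $\mathcal A\cap\mathcal B$. Properties 1–3 hold by construction. Continuity on the intersection follows from $|IE|\le|TV|$. □

*Proof of Proposition 2.* Adjustment for $A$ identifies $k_i(w_i|x)=P(w_i\mid do(x))$. Put $DE=0$, $SE=TV-IE$, and

$$IE=\sum_{j=1}^n\sum_{w}P(y\mid do(w_j),w_{-j})\,\big(k_j(w_j|x_1)-k_j(w_j|x_0)\big)\prod_{i<j}k_i(w_i|x_1)\prod_{i>j}k_i(w_i|x_0).$$

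This is smooth. In a model without a causal path, each $j$ lacks $X\to W_j$ or $W_j\to Y$. In the first case the difference is zero. In the second, the conditional probability does not depend on $w_j$, and the difference sums to zero. So $IE=0$.

In a model without a back-door path, $X\leftrightarrow Y$ is absent, and either $A\leftrightarrow Y$ is absent or $A$ has no child. Hence $P(y\mid do(w_j),w_{-j})=P(y_w)$. The $W_i$ are independent under $do(x)$, so the sum telescopes to $TE=TV$. Thus $SE=0$.

For non-identifiability, use Lemma 1 with $b_{W_1}=1+XW_1/2$ and all other $b_v=1$. Put $F_\emptyset=\{Y\}$, and $F_N=\{A,X,Y\}\cup\{W_i:i\in N\}$ for nonempty $N\subseteq\{1,\dots,n\}$. Take the terms

$$\big(F_N,\ W_1Y,\ (-1)^{|N|}t\big)\ \text{ for all }N,\qquad \big(F_N,\ XY,\ (-1)^{|N|}t/2\big)\ \text{ for all }N\ni1.$$

Where a reader is needed, $A$ is read by $X$, $X$ by some $W_i$ with $i\in N$, and each $W_i$ by $Y$.

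Under an intervention on a proper subset $T$ of the mediators, the sets $N$ with $F_N\cap T=\emptyset$ contribute the same quantity to Eq. 2, multiplied by $(-1)^{|N|}$. These contributions cancel, so the data do not depend on $t$. Under $do(x)$, only the term for $F_\emptyset$ survives, and $TE=t/2$. □
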